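# Learning Lipschitz Dynamical Systems in RKHS over a Fixed Horizon: Histories Succeed Where Snapshots Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of transfer operators are usually trained on snapshot pairs and predict from the current state. We show that both conventions are costly in high dimension, even for fully observed Markov dynamics. We study discrete-time Lipschitz systems on $\mathbb R^n$ with additive, well-conditioned Gaussian noise and a Gaussian or uniform initial state. Fix the horizon, the regularity constants and the accuracy. A Gaussian-kernel conditional mean embedding that takes the *history* as input then learns the action of the Koopman operator, in RKHS-to-$L^2$ operator norm, with samples, storage and time polynomial in $n$. No invariance, mixing or convexity is assumed, but the exponent is very large. The same guarantee holds from one trajectory of a feedforward cascade of fixed depth. In contrast, there are cascades that mix exactly in three steps for which every predictor based on the current state needs $n^{\Omega(\log n)}$ samples. Every bounded state-space kernel chosen in advance needs RKHS norm $e^{\Omega(n)}$ on some such cascade.

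## 1. Introduction

The Koopman and Perron–Frobenius operators describe a nonlinear stochastic system by linear maps on observables and distributions. Their embeddings in a reproducing kernel Hilbert space (RKHS) can be estimated from data using Gram matrices. Much of the appeal of this approach lies in the hope that it remains tractable when the state dimension $n$ is large.

Hou et al. (2023) develop this program for sparse estimators. They subsample a $\beta$-mixing trajectory into nearly independent snapshot pairs and bound the distance to a *regularized* operator. In discrete time, their sampling error does not depend on $n$. However, their bound on the dictionary size is exponential in $n$, and they do not estimate the regularization bias. Analyses of the bias assume invariance of the RKHS or a source condition (Li et al., 2022; Kostic et al., 2023; Kachaiev et al., 2026), whose constants can hide the dimension. See Colbrook et al. (2026) on when invariance holds. The underlying question remains: can a general Lipschitz system be learned with resources polynomial in $n$?

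For regression, polynomial guarantees are known under special input laws. Under a Gaussian law, Lipschitz functions are approximated by polynomials whose degree does not depend on $n$. Bizeul & Klartag (2025) derive sharp learning rates from this property. They have announced its extension to strongly log-concave laws, and a proof appears in arXiv:2612.27425, Theorem 40. Gatmiry et al. (2024) obtain quasi-polynomial bounds for learning Gaussian mixtures. The state of a nonlinear system can leave these classes after one step.

We show that the answer depends on whether the learner keeps the past. Our contributions, for discrete-time Lipschitz systems with additive Gaussian noise, are the following.

- **(a)** We prove a dimension-free polynomial approximation theorem for the law of a trajectory of fixed length, started from a Gaussian or uniform law.
- **(b)** We deduce that a Gaussian kernel on histories learns the Koopman action in polynomial time at fixed accuracy. This extends to one trajectory of a fixed-depth cascade, and to fixed-horizon control with finitely many actions.
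- **(c)** We prove that no method can learn the Koopman action *as a function of the state* from polynomially many samples. We also show that subsampling a trajectory into independent pairs can raise the sample complexity from polynomial to $n^{\Omega(\log n)}$.
- **(d)** We prove an exponential lower bound on the RKHS norm for every bounded state-space kernel chosen in advance.

Delay coordinates are commonly used to enrich a small set of observables (Arbabi & Mezić, 2017). Intermediate steps can remove computational barriers in supervised learning (Wies et al., 2023; Malach, 2024), as can dynamical data for graphical models (Gaitonde et al., 2025). In our setting, the full state is observed, so the history carries no further information about the future once the system is known. The separation in (c) nevertheless holds with unlimited computation.

Section 2 sets up the model. Sections 3 and 4 give the positive results, and Sections 5 and 6 give the lower bounds. All proofs are in the appendices.

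## 2. Lipschitz Systems and Conditional Mean Embedding

Let $W_0,W_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, and consider

$$X_0=F_0+S_0\,\zeta(W_0),\qquad X_t=F_t(X_{t-1})+S_tW_t\quad(t\ge1).\tag{1}$$

Here $\zeta:\mathbb R\to\mathbb R$ is a fixed, strictly increasing Lipschitz function, applied to each coordinate. The identity gives a Gaussian initial state. The normal distribution function gives a uniform law on a cube. The maps $F_t$ and matrices $S_t$ are unknown.

**Assumption 1.** *For some $L\ge1$, each $F_t$ with $t\ge 1$ is $L$-Lipschitz in the Euclidean norm. Moreover, $|F_0|,|F_t(0)|\le L\sqrt n$ and $\|S_t\|,\|S_t^{-1}\|\le L$.*

The Koopman operator from time $t$ with lag $s\ge1$ is

$$(\mathcal K_{t,s}f)(x)=\mathbb E[f(X_{t+s})\mid X_t=x].$$

We write $\mathcal K$ for the one-step operator of a time-homogeneous system. Observables are taken from the RKHS $\mathcal H$ of a kernel $\kappa$ on $\mathbb R^n$.

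**Assumption 2.** *The kernel $\kappa$ is continuous and $\kappa(x,x)\le1$ for all $x$.*

Let $(u_i,x_i^+)_{i=1}^M$ be pairs of inputs and later states. On the inputs we always use the Gaussian kernel $k(u,u')=\exp(-|u-u'|^2/(2n))$, with Gram matrix $\mathbf G$. The conditional mean embedding with regularization $\varepsilon>0$ gives the predictor

$$(\widehat{\mathcal K}_\varepsilon f)(u)=\sum_{i=1}^M w_i(u)f(x_i^+),\qquad w(u)=(\mathbf G+M\varepsilon I)^{-1}\big(k(u_i,u)\big)_{i=1}^M.\tag{2}$$

With current states as inputs, this is the unpruned estimator of Hou et al. (2023). We will change only the input.

## 3. Polynomial Approximation Along Trajectories

The approximation theorem does not need the Markov property. Call $V=(V_0,\dots,V_T)$ an *$L$-triangular system* if

$$V_0=F_0+S_0\zeta(W_0),\qquad V_t=F_t(V_0,\dots,V_{t-1})+S_tW_t,$$

where the $F_t$ are $L$-Lipschitz and $\|S_t\|,\|S_t^{-1}\|\le L$. The blocks may have any dimensions.

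For a function $g$ of $(W_0,\dots,W_T)$ with values in a separable Hilbert space $\mathcal E$, put

$$\|g\|_{1,2}^2=\mathbb E|g|^2+\mathbb E|\nabla g|^2 .$$

Here $|\cdot|$ is the Hilbert–Schmidt norm on tensors and linear maps. We write $\|\cdot\|_q$ for the $L^q$ norm.

The *Appell tensors* of a random vector $V$ are the symmetric tensors $A_j$ defined by

$$\frac{e^{\theta\cdot v}}{\mathbb E\,e^{\theta\cdot V}}=\sum_{j\ge0}\langle\theta^{\otimes j},A_j(v)\rangle.\tag{3}$$

The entries of $A_j$ are polynomials of degree at most $j$. The notation $A_j(V)$ always refers to the tensors associated with the law of $V$. A polynomial has *complexity at most $B$* if it can be written as $\sum_{j\le B}M_jA_j(V)$, where the $M_j$ are linear maps into $\mathcal E$ with $\sum_j|M_j|\le B$.

**Theorem 1.** *For every $\eta>0$ there is $B=B(L,T,\eta,\zeta)$ with the following property. For every $L$-triangular system $V$ and every $g$ with $\|g\|_{1,2}\le1$, some polynomial $p$ of complexity at most $B$ satisfies $\|g-p(V)\|_2\le\eta$. The bound $B$ depends neither on the block dimensions nor on $\mathcal E$.*

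The proof is in Appendix A. Hermite expansion approximates $g$ by a polynomial in the unobserved noises. One would like to substitute estimates of $V_t-F_t(V_0,\dots,V_{t-1})$ for these noises. However, a polynomial of fixed degree generally approximates $F_t$ only up to a Euclidean error of order $\sqrt n$, which can destroy a scalar prediction. We avoid this substitution by cancelling the dependence on the newest noise one degree at a time. In the Appell basis, each correction has a Sobolev norm bounded independently of the dimension.

**Remark 1.** *The proof adds one level of iteration per time step, so its bound on $B$ grows at an Ackermann-type rate in $T$. It identifies the dependence on dimension but does not give practical constants. Some growth is unavoidable: Lipschitz regression under a Gaussian law already has sample exponent of order $\eta^{-2}$ (Bizeul & Klartag, 2025).*

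## 4. Koopman Learning from Histories

Let $U_t=(X_0,\dots,X_t)$ be the history. We apply (2) to $M$ independent copies of $(U_t,X_{t+s})$. The next result is proven in Appendix B.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $T$ and $\eta\in(0,1)$. There is $C=C(L,T,\eta,\zeta)$ such that the following holds for all $n\ge C$, $t\le T$, $s\ge1$ and $\delta\in(0,1)$. If $\varepsilon=n^{-C}$ and $M\ge n^{5C}\log(2/\delta)$, then with probability at least $1-\delta$,*

$$\sup_{\|f\|_{\mathcal H}\le1}\ \big\|(\widehat{\mathcal K}_\varepsilon f)(U_t)-(\mathcal K_{t,s}f)(X_t)\big\|_2\le\eta .\tag{4}$$

*The $L^2$ norm is taken over a fresh trajectory. The bound also holds for any single, fixed measurable $f$ with $|f|\le1$.*

The target in (4) is the true, unregularized operator. The estimator stores $M$ histories and inverts one $M\times M$ matrix, so its storage and running time are polynomial in $n$ without pruning. The error is not averaged over coordinates. In particular, (4) covers observables that depend on a single coordinate.

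### 4.1. One Trajectory of a Cascade

A time-homogeneous system $X_{t+1}=F(X_t)+W_{t+1}$ is a *cascade of depth $d$* if the state splits into $d$ blocks and block $j$ of $F$ depends only on blocks $1,\dots,j-1$. For $t\ge d$, the state $X_t$ is a function of $W_{t-d+1},\dots,W_t$. Hence the system has a unique stationary law $\Pi$, and its mixing coefficients satisfy $\beta(s)=0$ for $s\ge d$.

**Corollary 1.** *Consider a cascade of depth $d$ under Assumptions 1 and 2, with any initial state. Use the window $U_t=(X_{t-d+1},\dots,X_t)$ as input, and train (2) on the pairs $(U_t,X_{t+1})$ at times $t=2d,4d,\dots,2dM$ of one trajectory. Then the conclusion of Theorem 2 holds for $\mathcal K$ under the stationary law, with $C=C(L,d,\eta)$.*

### 4.2. Controlled Systems

Hou et al. (2023) name control as a goal of their framework. Suppose $X_t=F_t(X_{t-1},a_{t-1})+S_tW_t$, with $X_0$ as in (1) and actions in a set of size $A$. The total reward is $\sum_{t=1}^Tr_t(X_t)$, for measurable functions $r_t$ with values in $[0,1/T]$. States and rewards are observed.

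**Corollary 2.** *Suppose Assumption 1 holds for each action. There is $C=C(L,T,A,\eta,\zeta)$ such that, for $n\ge C$, one can compute a history-dependent policy from $n^C\log(2/\delta)$ episodes, in time polynomial in that number, whose expected reward is within $\eta$ of optimal with probability at least $1-\delta$.*

Both corollaries are proven in Appendix C.

## 5. Limits of Learning from Snapshots

We now show that the past is needed both for prediction and for training. Let $f_\star(x)=\sin x_n$. Let $\mathfrak C_n(L)$ be the class of depth-three cascades on $\mathbb R^n$ that satisfy Assumption 1. By Corollary 1, $\mathcal Kf_\star$ can be predicted on this class from the last three states, to any fixed accuracy, after observing one trajectory of polynomial length.

**Theorem 3.** *There are absolute constants $L,c>0$ such that the following holds for all large $n$ and all $M\le n^{c\log n}$. Consider any estimator, possibly randomized, of either of the following types.*

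*(a) It observes independent trajectories of prescribed lengths, started from $\Pi$ or $N(0,I)$, with $M$ states in total. It returns a function of the current state.*

*(b) It observes $M$ independent stationary pairs $(X_t,X_{t+1})$. It returns a function of the last three states.*

*Then for some system in $\mathfrak C_n(L)$, its stationary $L^2$ error in predicting $(\mathcal Kf_\star)(X_t)$ is at least $c$ with probability at least $c$.*

See Appendix D for the proof. For these systems, subsampling a trajectory with a sufficient gap yields exactly the data in (b). Thus subsampling can have a superpolynomial cost even when the mixing time is three.

In the construction, one block of the state reveals an earlier noise vector up to sign. The sign is also present, but it is encoded by an unknown polynomial of degree about $\log n$. The dynamics can read this code, whereas a learner with too few samples cannot. The history reveals the sign directly.

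## 6. Limits of Kernels on the State Space

For a kernel on the current state, the obstruction is exponential.

**Theorem 4.** *There are absolute constants $L,c>0$ such that, for all large $n$ and every kernel $\kappa$ satisfying Assumption 2, some system in $\mathfrak C_n(L)$ has*

$$\inf\big\{\|h-\mathcal Kf_\star\|_{L^2(\Pi)}:\ h\in\mathcal H,\ \|h\|_{\mathcal H}\le e^{cn}\big\}\ge\tfrac1{10}.$$

The proof is in Appendix E. Ridge regression of responses in $[-1,1]$, over the span of any dictionary, returns a function of norm at most $\varepsilon^{-1/2}$. On this system it therefore fails for every sample size, unless $\varepsilon<e^{-2cn}$. At such a regularization level, sampling bounds of order $\varepsilon^{-2}M^{-1/2}$ are informative only for exponentially large $M$.

## 7. Conclusions

At fixed horizon and accuracy, Lipschitz systems of the form (1) can be forecast in polynomial time by a standard kernel estimator applied to histories. Their Koopman action, viewed as a function of the state, cannot in general be learned from polynomially many samples.

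Three questions remain open. The first is the correct growth of the exponent in $T$ and $1/\eta$. The second is whether Theorem 1 extends to continuously observed diffusions. The third is which stationary systems with feedback admit a bound that is uniform in time.

## A. Proof of Theorem 1

We use the Gaussian Poincaré inequality of Pisier (1986). For Hilbert-valued functions of a standard Gaussian vector, it gives

$$\|g-\mathbb Eg\|_4\le\tfrac\pi2\,3^{1/4}\|\nabla g\|_4\le3\|\nabla g\|_4.\tag{5}$$

Maps on symmetric tensors are extended to all tensors by symmetrization. Moving a tensor argument from the input of a map to its output preserves the Hilbert–Schmidt norm. The next lemma uses the iterated Poincaré argument of Kothari & Steinhardt (2017) and Liu & Li (2022).

**Lemma 1.** *Let $V$ be a $\Lambda$-Lipschitz image of a standard Gaussian vector. Then $M A_j(V)$ and its gradient in the Gaussian variables both have $L^4$ norm at most $(3\Lambda)^j|M|$.*

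*Proof.* The case $j=0$ is immediate. For $j\ge1$, taking expectations and derivatives in (3) gives $\mathbb EA_j(V)=0$ and $\partial_iA_j=\operatorname{Sym}(e_i\otimes A_{j-1})$. Hence

$$|\nabla[MA_j(V)]|\le\Lambda\,|M'A_{j-1}(V)|,\qquad M':=\big(M(e_i\otimes\cdot)\big)_i .$$

Since $|M'|=|M|$, induction bounds the gradient by $\Lambda(3\Lambda)^{j-1}|M|$ in $L^4$. Now apply (5). ∎

For a pair of random vectors $(U,U')$, let $A_{l,j}(U,U')$ be the coefficient of $\vartheta^{\otimes l}\otimes\theta^{\otimes j}$ in $e^{\vartheta\cdot U+\theta\cdot U'}/\mathbb Ee^{\vartheta\cdot U+\theta\cdot U'}$. It equals $\binom{l+j}{j}$ times a block of the tensor $A_{l+j}$ of the joint vector. Lemma 1 therefore applies to it with $(6\Lambda)^{l+j}$ in place of $(3\Lambda)^j$. We also use the identity

$$A_j(b+SV)=S^{\otimes j}A_j(V).\tag{6}$$

We argue by induction on the last time index $t$, for all accuracies and all target spaces $\mathcal E$ at once. Below, "bounded" means bounded in terms of $L,T,\zeta$ and the accuracy only. Complexity is subadditive, and multiplying a polynomial by $R\ge1$ multiplies its complexity by at most $R$.

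**• The case $t=0$.** Expand $g=\sum_\alpha g_\alpha h_\alpha(W_0)$ in orthonormal Hermite polynomials. Since $\sum_\alpha|\alpha||g_\alpha|^2\le1$, truncation to $|\alpha|\le J:=\lceil4/\eta^2\rceil$ costs at most $\eta/2$.

Let $w$ be a scalar standard Gaussian. The function $\zeta$ is injective and $\zeta(w)$ has exponential moments, so polynomials in $\zeta(w)$ are dense in $L^2(w)$. For $1\le j\le J$, choose a mean-zero polynomial $\tilde h_j$ in $\zeta(w)$ within $\eta'$ of $h_j(w)$. Replace each $h_\alpha$ by the corresponding product $\tilde h_\alpha$ over the support of $\alpha$.

Products with different supports are orthogonal, and each support carries at most $2^J$ multi-indices. The squared error of the replacement is therefore at most $2^J\max_\alpha\|\tilde h_\alpha-h_\alpha\|_2^2$. This is at most $\eta^2/4$ for a suitable $\eta'=\eta'(\eta)$.

Each $\tilde h_j$ is a fixed combination of scalar Appell polynomials of positive degree. By independence, a product of such polynomials with degrees $\beta=(\beta_i)$ equals $\langle E_\beta,A_{|\beta|}(\zeta(W_0))\rangle$. Here $E_\beta$ is the indicator tensor of the index tuples with multiplicities $\beta$. These tensors are orthogonal and satisfy $|E_\beta|^2\le|\beta|!$. The expansion preserves supports and has boundedly many terms on each support. Thus the approximant has bounded complexity in $\zeta(W_0)$, and by (6) also in $V_0$.

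**• A triangular identity.** Suppose the theorem holds up to time $t-1$. Put

$$U=(V_0,\dots,V_{t-1}),\qquad F=F_t(U),\qquad N=S_tW_t .$$

The pair $(U,F)$ is a Lipschitz function of the past noises, with a bounded constant, and is independent of $N$. The generating function of $(U,F+N)$ therefore factors, which gives

$$A_{l,j}(U,V_t)=\sum_{i=0}^j\operatorname{Sym}\big[A_{l,i}(U,F)\otimes A_{j-i}(N)\big].\tag{7}$$

The symmetrization acts on the last $j$ indices.

**• Removing one degree.** We prove the following claim by induction on $j$.

*For every $\eta>0$, each function*

$$g=\sum_{i=0}^jg_iA_i(N),\tag{8}$$

*whose map-valued coefficients $g_i$ depend only on the past noises and satisfy $\|g_i\|_{1,2}\le1$, is within $\eta$ in $L^2$ of a polynomial in $(U,V_t)$ whose complexity is bounded in terms of $j,\eta,L,T,\zeta$.*

The claim is trivial for the empty sum. For the step, apply the hypothesis at time $t-1$ to the Hilbert-valued function $g_j$. This yields $p=\sum_lM_lA_l(U)$, of bounded complexity, with $\|g_j-p\|_2\le\frac\eta2(3L)^{-j}$. Conditioning on the past and applying Lemma 1 to $N$ gives

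$$\|(g_j-p)A_j(N)\|_2\le\eta/2.\tag{9}$$

Regard $M_l$ as a map with $l+j$ tensor arguments, and define

$$P=\sum_lM_lA_{l,j}(U,V_t).$$

This polynomial in $(U,V_t)$ has bounded complexity. By (7),

$$P=pA_j(N)+\sum_{i=1}^jq_iA_{j-i}(N),\qquad q_i:=\sum_lM_l\big[A_{l,i}(U,F)\otimes\cdot\,\big].$$

Each $q_i$ depends only on the past. Lemma 1, applied to $(U,F)$, gives $\|q_i\|_{1,2}\le R$ for a bounded $R$. Consequently,

$$g-P-(g_j-p)A_j(N)=\sum_{i=0}^{j-1}(g_i-q_{j-i})A_i(N)$$

has the form (8) with $j-1$ in place of $j$, after division by $1+R$. Approximate the divided function to accuracy $\eta/(2+2R)$ using the claim for $j-1$. Multiplying back, adding $P$ and using (9) proves the claim.

**• Completing the induction.** Let $\|g\|_{1,2}\le1$. Its Hermite expansion in $W_t$ has the form $g=\sum_j\hat g_jA_j(W_t)$, with coefficients depending on the past. Parseval's identity gives

$$\sum_j\frac{\|\hat g_j\|_{1,2}^2+j\|\hat g_j\|_2^2}{j!}=\|g\|_{1,2}^2\le1 .$$

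Truncation at $J=\lceil4/\eta^2\rceil$ costs at most $\eta/2$. By (6), the remaining sum has the form (8), with coefficient norms at most $L^J\sqrt{J!}$. After rescaling, the claim approximates this sum to accuracy $\eta/2$. ∎

## B. Proof of Theorem 2

Let $\mathcal G$ be the RKHS of $k$. For an input vector $U$, let $T_\varepsilon g$ minimize $\|h(U)-g(U)\|_2^2+\varepsilon\|h\|_{\mathcal G}^2$ over $h\in\mathcal G$. The map $T_\varepsilon$ is a linear contraction on $L^2$.

**Lemma 2.** *Let $U$ be a $\Lambda$-Lipschitz image of a standard Gaussian vector, with dimension at most $\Lambda n$ and $\mathbb E|U|^2\le\Lambda^2n$. Suppose $g(U)$ is within $\eta/8$ in $L^2$ of a scalar polynomial $p$ of complexity at most $B$ in some coordinates of $U$. There is $C=C(\Lambda,B,\eta)$ such that $\|T_\varepsilon g-g\|_2\le\eta/2$ whenever $n\ge C$ and $\varepsilon\le n^{-C}$.*

*Proof.* All constants below depend only on $\Lambda$ and $B$. Put

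$$Q(u)=\frac{|u|^2-\mathbb E|U|^2}{2n},\qquad h=p\,e^{-Q}.$$

By (5), $\|U\|_4\le C_1\sqrt n$, and a second application gives $\|Q(U)\|_4\le C_2/\sqrt n$. Since $Q\ge-\Lambda^2/2$, we have $|e^{-Q}-1|\le e^{\Lambda^2/2}|Q|$. Lemma 1 bounds $\|p\|_4$. Hölder's inequality now gives $\|h-p\|_2\le C_3/\sqrt n\le\eta/8$ for large $n$.

The functions $u^\alpha e^{-|u|^2/(2n)}/\sqrt{\alpha!\,n^{|\alpha|}}$ form an orthonormal basis of $\mathcal G$ (Steinwart & Christmann, 2008, Section 4.4). By (3), the monomial coefficients of the Appell tensors are fixed polynomials in moments of $U$ of order at most $B$. Those moments are polynomially bounded in $n$, as is the number of tensor entries. Hence $\|h\|_{\mathcal G}\le n^{C_4}$. Comparing the minimizer with $h$ yields

$$\|T_\varepsilon g-g\|_2^2\le\eta^2/16+\varepsilon n^{2C_4},$$

which proves the lemma. ∎

**• Bias.** If $\|f\|_{\mathcal H}\le1$, then $|f|\le1$. For any measurable $f$ with $|f|\le1$, the Markov property gives

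$$(\mathcal K_{t,s}f)(x)=\mathbb E\,\tilde f\big(F_{t+1}(x)+S_{t+1}W_{t+1}\big)\quad\text{for some }|\tilde f|\le1 .$$

Differentiating the Gaussian density shows that this function is $L^2$-Lipschitz, that is, Lipschitz with constant $L\cdot L$. Also, $U_t$ satisfies the hypotheses on $U$ in Lemma 2 with $\Lambda=\Lambda(L,T,\zeta)$. Thus $g_f:=(\mathcal K_{t,s}f)(X_t)$ has bounded Sobolev norm. Theorem 1 and Lemma 2 give $\|T_\varepsilon g_f-g_f\|_2\le\eta/2$, uniformly in $f$.

**• Sampling error.** This step follows Hou et al. (2023, Theorem 1). Define

$$C_{UU}=\mathbb E[k(U_t,\cdot)\otimes k(U_t,\cdot)],\qquad C_{UX}=\mathbb E[k(U_t,\cdot)\otimes\kappa(X_{t+s},\cdot)].$$

By the Markov property, $T_\varepsilon g_f=(C_{UU}+\varepsilon)^{-1}C_{UX}f$. The estimator (2) is the same expression with empirical operators.

An average of $M$ i.i.d. Hilbert-space vectors of norm at most one is within $(1+\sqrt{2\log(2/\delta)})/\sqrt M$ of its mean with probability at least $1-\delta/2$, by McDiarmid's inequality. Apply this to both operators. The resolvent identity then gives, with probability at least $1-\delta$,

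$$\sup_{\|f\|_{\mathcal H}\le1}\|\widehat{\mathcal K}_\varepsilon f-T_\varepsilon g_f\|_{\mathcal G}\le\frac{2\big(1+\sqrt{2\log(2/\delta)}\big)}{\varepsilon^2\sqrt M}.\tag{10}$$

For $C$ large enough, the right-hand side is at most $\eta/2$. The $\mathcal G$ norm dominates the $L^2$ norm, so (4) follows. For a single bounded $f$, use the scalar $f(X_{t+s})$ in place of $\kappa(X_{t+s},\cdot)$. ∎

## C. Proofs of Corollaries 1 and 2

**Corollary 1.** Write $X^j_i$ for block $j$ at time $i$, and set

$$V_{j-1}=(X_i^j)_{t-d+j\le i\le t},\qquad j=1,\dots,d.$$

Each entry of $V_{j-1}$ is fresh Gaussian noise plus a function of $X^1_{i-1},\dots,X^{j-1}_{i-1}$. These arguments belong to $V_0,\dots,V_{j-2}$, and different times use disjoint arguments. Therefore $V$ is $L$-triangular. It contains $X_t$ and is a subvector of $U_t$, so the bias argument of Appendix B applies.

The pair $(U_t,X_{t+1})$ is a function of $W_{t-2d+2},\dots,W_{t+1}$. The training pairs are thus i.i.d. with the stationary law, and (10) applies as well. ∎

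**Corollary 2.** Let $Q_t(x,a)$ be the optimal action-value function, with $Q_T=0$. It is a one-step conditional expectation of a function with values in $[0,1]$. Under any fixed action sequence, the bias bound of Appendix B therefore applies to it.

Proceed backward in $t$. For each sequence $a_{0:t}$, collect fresh episodes using these actions. Regress

$$r_{t+1}(X_{t+1})+\max_a\widehat Q_{t+1}(U_{t+1};a_{0:t},a)$$

on $U_t$, starting with $\widehat Q_T=0$. Clip the result to $[0,1-t/T]$ to obtain $\widehat Q_t(\cdot\,;a_{0:t})$.

Let $e_t$ be the largest $L^2$ error of these estimates over action sequences. The regression function is within $\sqrt A\,e_{t+1}$ of $Q_t$. Since $T_\varepsilon$ is a contraction, Appendix B with accuracy $\eta'$ gives $e_t\le\eta'+\sqrt A\,e_{t+1}$. A union bound covers the at most $TA^T$ regressions.

Under the greedy policy, the law of $(a_{0:t-1},U_t)$ is dominated by the sum of its laws under the $A^t$ fixed action sequences. Telescoping the Bellman equation bounds the lost reward by

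$$2\sum_{t<T}\mathbb E\max_a|\widehat Q_t-Q_t|\le2\sum_{t<T}A^{t+1}e_t .$$

This is at most $\eta$ for a suitable $\eta'=\eta'(\eta,T,A)$. ∎

## D. Proof of Theorem 3

Both lower bounds use states $x=(z,y,o)$, with $z\in\mathbb R^m$ and $o=x_n\in\mathbb R$, and dynamics

$$F(z,y,o)=(0,\,G(z),\,\rho(y)),\qquad|\rho|\le1.\tag{11}$$

Then $(\mathcal Kf_\star)(x)=e^{-1/2}\sin\rho(y)$. The three blocks are independent under $\Pi$, because they depend on disjoint sets of noises.

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Put $u(z)=z/\max(|z|,\sqrt m/2)$. This map is $2/\sqrt m$-Lipschitz. For standard Gaussian $z$, it equals $z/|z|$ with probability at least $1-e^{-cm}$. From now on, $c$ and $C$ denote absolute constants.

**• Construction.** Let $m$ be maximal with $(m+1)^2\le n$, and let any unused coordinates be pure noise. Let $D$ be the largest odd integer with $2^D\le m^{1/4}$. Draw $\Gamma\in\mathbb R^{m\times m^D}$ with independent standard Gaussian entries, and define the odd function $\tau(v)=\Gamma v^{\otimes D}$.

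A union bound over $1/(2D+2)$-nets of $D+1$ spheres shows that, with probability at least $1-e^{-m}$,

$$|\Gamma(v_1\otimes\dots\otimes v_D)|\le CD\sqrt m\quad\text{for all unit }v_1,\dots,v_D.\tag{12}$$

On this event, $\tau$ is $CD^2\sqrt m$-Lipschitz on the unit ball. Hence

$$G(z)=\big(24\sqrt m\;u(z)u(z)^\top,\ D^{-2}\tau(u(z))\big)$$

is $C$-Lipschitz. If (12) fails, we take $F=0$.

A *draw* consists of independent standard Gaussian $z,w',w''$ and the resulting $y=(y',y'')=G(z)+(w',w'')$. Let $v$ be the top unit eigenvector of $(y'+y'^\top)/2$, with its sign chosen so that $\langle v,z\rangle\ge0$. Define the label

$$\ell=\operatorname{clip}(\sqrt m\,v_1).$$

It depends only on $(z,w')$. Replacing $z$ by $-z$ preserves $y'$ and reverses $\ell$. By rotation invariance, $v$ is uniform on the sphere, so $\mathbb E\sin^2\ell\ge c$.

Call the draw *regular* if

$$|z|\ge\sqrt m/2,\qquad\|w'\|\le3\sqrt m,\qquad|y''|\le2\sqrt m,\qquad\langle y'',\tau(v)\rangle\ge m^{2/3}.$$

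The first three conditions fail with probability at most $Ce^{-cm}$. Under the first two, the symmetric part of $y'/(24\sqrt m)$ is within $1/8$ of $uu^\top$ in operator norm. Its top eigenvalue is at least $7/8$, its other eigenvalues are at most $1/8$, and $\langle u,v\rangle^2\ge3/4$.

Given $(z,w')$, the statistic $\langle y'',\tau(v)\rangle$ is a sum of $m$ independent products of Gaussians with bounded variances. Its mean is $mD^{-2}\langle u,v\rangle^D\ge m^{3/4}D^{-2}$. By Bernstein's inequality, a draw is regular except with probability $Ce^{-cm^{1/3}}$, where the probability includes $\Gamma$.

**• The label is Lipschitz in $y$.** Fix $\Gamma$ satisfying (12) and two regular draws, marking the second with tildes. The eigenvalue gap and the Davis–Kahan theorem give

$$\min(|v-\tilde v|,|v+\tilde v|)\le|y-\tilde y|/\sqrt m .$$

If the first term is the minimum, then $|\ell-\tilde\ell|\le|y-\tilde y|$. Otherwise, since $\tau$ is odd,

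$$2m^{2/3}\le\langle y''-\tilde y'',\tau(v)\rangle+\langle\tilde y'',\tau(v)-\tau(-\tilde v)\rangle\le CD^2\sqrt m\,|y-\tilde y|.$$

For large $m$, this forces $|y-\tilde y|\ge2\ge|\ell-\tilde\ell|$.

Thus $\ell$ is a well-defined $1$-Lipschitz function of $y$ on regular draws. Assign the value zero on $\{\|y'\|\le3\sqrt m\}$, a set at distance at least $18\sqrt m$ from them. Extend by McShane's theorem and clip, obtaining a $1$-Lipschitz function $\rho_\Gamma$. In (11), take $\rho=\varsigma\rho_\Gamma$ with an independent uniform sign $\varsigma$. This defines a random element of $\mathfrak C_n(L)$ for an absolute $L$.

**• An ideal experiment.** The training data and an independent stationary test window involve $K\le3M+4$ draws. Given their unit directions $u_1,\dots,u_K$, each row of $(\tau(u_1),\dots,\tau(u_K))$ is Gaussian with covariance $I+E$, where $E_{ij}=\langle u_i,u_j\rangle^D$ for $i\ne j$ and $E_{ii}=0$.

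If $|E|\le1/2$, the relative entropy of these $m$ independent rows from standard Gaussian rows is at most $m|E|^2/2$. Their total variation distance is therefore at most $\sqrt m\,|E|$ in all cases. For independent uniform directions,

$$\mathbb E|\langle u,u'\rangle|^j\le(j/m)^{j/2}\qquad(j\ge2).\tag{13}$$

The averaged distance is thus at most $\sqrt m\,K(2D/m)^{D/2}$. This is $o(1)$ when $M\le n^{c\log n}$ and $c$ is small.

With probability $1-o(1)$, the bound (12) holds, all draws are regular, and $\rho$ vanishes at all initial states drawn from $N(0,I)$. The joint law of the data, test window and target is therefore within $o(1)$ of an *ideal* law. In this law, every $y''$ from a draw is independent $N(0,(1+D^{-4})I)$ noise, and the corresponding $\rho(y)$ is replaced by $\varsigma\ell$.

**• Lower bounds in the ideal experiment.** The target is $e^{-1/2}\varsigma\sin\ell$, where $\ell$ is the label of the current test state.

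In case (a), the vector $z$ that produced this label appears neither in the data nor in the current state. Reversing it preserves everything the predictor sees and reverses the target. The mean squared error is therefore at least $e^{-1}\mathbb E\sin^2\ell\ge c$.

In case (b), the sign $\varsigma$ enters a training pair only through two products $\varsigma\ell$, whose generating vectors $z$ are unobserved. By the same symmetry, the training data are independent of $\varsigma$. Condition on these data and on all test variables except $\varsigma$ and the three noises in the $o$-coordinates. Those coordinates then have law $N(\varsigma b,I_3)$ for some $|b|\le\sqrt3$. The two densities for $\varsigma=\pm1$ have overlap at least $c$, while their targets are opposite. The mean squared error is again at least $c\,\mathbb E\sin^2\ell$.

Clipping a predictor to $[-1,1]$ reduces its error and bounds its squared loss by four. Both lower bounds thus transfer to the real experiment, and hold for at least one fixed system. A squared error bounded by four with mean at least $c$ exceeds $c/2$ with probability at least $c/8$. ∎

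## E. Proof of Theorem 4

We combine averaging over targets, as in kernel lower bounds (Kamath et al., 2020), with a cumulant correction in the spirit of Schramm & Wein (2022).

**• Construction.** Let $m=\lfloor n/C_0\rfloor$ and $N=n-m-1$, for a large absolute constant $C_0$. Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{N\times m^5}$ and put $g(u)=\Gamma u^{\otimes5}$.

We use the tensor restricted isometry theorem of Rauhut et al. (2017). If $N\ge Cm$, then with probability at least $0.9$,

$$\tfrac12|Z|\le|\Gamma Z|/\sqrt N\le2|Z|$$

for all order-five tensors $Z$ of multilinear rank at most two in each mode. This includes all differences $u^{\otimes5}-v^{\otimes5}$. Such a difference has norm at most $5|u-v|$ on the unit ball, and at least $|u-v|/2$ on the unit sphere.

Set $\sigma=10^{-3}$ and $G(z)=g(u(z))/\sigma$. On the restricted isometry event, $G$ is $C$-Lipschitz. On the image of the sphere, the map $g(u)/\sigma\mapsto\sqrt m\,u$ is $4\sigma\sqrt{m/N}$-Lipschitz. Extend it to a map $H$ on $\mathbb R^N$ by Kirszbraun's theorem.

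Let $u$ be uniform on the sphere and $Y=g(u)/\sigma+W$, with $W$ standard Gaussian. Then $\mathbb E|H(Y)-\sqrt m\,u|^2\le16\sigma^2m$. Choose $j$ uniformly in $\{1,\dots,m\}$, and put $\psi=\sqrt m\,u_j$ and $\rho=\operatorname{clip}(H_j)$ in (11). With probability at least $0.8$ over $(\Gamma,j)$, the system belongs to $\mathfrak C_n(L)$ and

$$\|\rho(Y)-\operatorname{clip}\psi\|_2\le0.02.\tag{14}$$

The main step is the following lemma.

**Lemma 3.** *Let $\phi$ be a measurable map from $\mathbb R^N$ to the unit ball of a separable Hilbert space, chosen independently of $(\Gamma,j)$. With probability at least $0.7$, every function $h=\langle\xi,\phi(\cdot)\rangle$ satisfies*

$$|\mathbb E[\psi h(Y)]|\le Cm^{-1/2}\|h(Y)\|_2+Ce^{-cm}|\xi|.$$

*Proof.* Expand power series in $\theta\in\mathbb R^N$ in the basis $e_\alpha=\theta^\alpha/\sqrt{\alpha!}$, and let $\|\cdot\|_{\mathrm F}$ be the $\ell^2$ norm of the coefficients. An integer subscript denotes a homogeneous part. Define

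$$a(\theta)=\mathbb E_u\big[\psi\,e^{\theta\cdot g(u)-|\theta|^2/2}\big],\qquad b(\theta)=\mathbb E_u\big[e^{\theta\cdot g(u)-|\theta|^2/2}\big].$$

Their coefficients are $a_\alpha=\mathbb E_u[\psi h_\alpha(g(u))]$ and $b_\alpha=\mathbb E_u[h_\alpha(g(u))]$, where $h_\alpha$ are the orthonormal Hermite polynomials. Also, $a_0=0$ and $b_0=1$.

We have

$$\mathbb E_\Gamma[h_\alpha(g(u))h_\beta(g(u'))]=\mathbf 1_{\alpha=\beta}\langle u,u'\rangle^{5|\alpha|}.$$

By symmetry, $m\,u_ju_j'$ can be replaced by $\langle u,u'\rangle$ when averaging a function of $\langle u,u'\rangle$. Thus the coefficients of each series are orthogonal in $L^2(\Gamma)$. By (13), those of degree $i$ have second moment at most

$$t_i:=\mathbb E|\langle u,u'\rangle|^{5i}\le(5i/m)^{5i/2}.$$

The sequence $t_i$ is nonincreasing.

*Low degrees.* For $i\le m$, there are at most $(Cm/i)^i$ multi-indices of degree $i$. Markov's inequality and a union bound give, with probability at least $0.9$,

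$$\|a_i\|_{\mathrm F}^2+\|b_i\|_{\mathrm F}^2\le\big(C(i/m)^{3/2}\big)^i\qquad(1\le i\le m).$$

For a homogeneous polynomial of degree $i$, put $[P]=\|P\|_{\mathrm F}/\sqrt{i!}$. This is the Hilbert–Schmidt norm of its symmetric coefficient tensor, so $[PQ]\le[P][Q]$.

Let $D=\lfloor c_0m\rfloor$. For $1\le i\le D$, we get $[a_i],[b_i]\le r^i$, where $r^2=CD^{1/2}m^{-3/2}$. Choose $c_0\le1/10$ small enough that $8Dr^2\le\sigma^2$.

Let $p=a/b$ as a formal power series. The recursion $p_i=a_i-\sum_{l=1}^{i-1}b_{i-l}p_l$ gives $[p_i]\le2^{i-1}r^i$ for $i\le D$. Define the correction

$$\chi(W)=\sum_{|\alpha|\le D}\sigma^{-|\alpha|}p_\alpha h_\alpha(W).$$

It satisfies

$$\|\chi\|_2^2\le\sum_{i=1}^D(4ir^2/\sigma^2)^i\le\sum_{i=1}^D(i/2D)^i\le2/D.\tag{15}$$

*The remainder.* Put $\omega^2=1+\sigma^2$. Independence of $u$ and $W$ yields

$$\mathbb E\big[(\psi-\chi)e^{\theta\cdot\sigma Y-\omega^2|\theta|^2/2}\big]=a-bp_{\le D}=a_{>D}-(b_{\le D}p_{\le D})_{>D}-b_{>D}p_{\le D}.\tag{16}$$

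Let $\phi_\alpha=\mathbb E[\phi(\omega Z/\sigma)h_\alpha(Z)]$ for standard Gaussian $Z$. Then $\sum_\alpha|\phi_\alpha|^2\le1$. Define a linear map by $\Phi e_\alpha=\omega^{-|\alpha|}\phi_\alpha$. It converges absolutely on the series in (16), because $\omega>1$ and Cramér's bound $|h_\alpha(x)|\le e^{|x|^2/4}$ makes their coefficients grow at most polynomially in $|\alpha|$.

The law of $\sigma Y$ weighted by $\psi-\chi$ has a square-integrable density relative to $N(0,\omega^2I)$, since $g$ is bounded and $\sigma<\omega$. Equation (16) identifies its Hermite coefficients. Parseval's identity gives

$$\mathbb E[(\psi-\chi)\phi(Y)]=\Phi(a-bp_{\le D}).$$

We bound the images of the three terms on the right of (16).

First, orthogonality of the coefficients gives $\mathbb E_\Gamma|\Phi a_{>D}|^2\le t_D$.

Second, for $D<i\le2D$, we have $[(b_{\le D}p_{\le D})_i]\le(2r)^i$. Its squared $\mathrm F$-norm is therefore at most $(8Dr^2)^i\le\sigma^{2i}$. By Cauchy–Schwarz, the second term has image of norm at most $\sigma^D$.

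Third, Cauchy–Schwarz gives $|\Phi(b_{>D}p_{\le D})|^2\le\|\chi\|_2^2\,R$, where

$$R=\sum_{|\beta|\le D}\sigma^{2|\beta|}|\Phi(b_{>D}e_\beta)|^2 .$$

Since $e_\alpha e_\beta=\binom{\alpha+\beta}{\beta}^{1/2}e_{\alpha+\beta}$, orthogonality and the binomial theorem imply

$$\mathbb E_\Gamma R\le t_D\sum_\gamma\omega^{-2|\gamma|}|\phi_\gamma|^2\sum_{\beta\le\gamma}\binom\gamma\beta\sigma^{2|\beta|}=t_D\sum_\gamma|\phi_\gamma|^2\le t_D.$$

Finally, $t_D\le2^{-5D/2}$. Two applications of Markov's inequality give $|\mathbb E[(\psi-\chi)\phi(Y)]|\le Ce^{-cm}$, with total failure probability at most $0.3$. Combining this with (15) proves the lemma. ∎

**• Applying the lemma.** Let $\nu=N(0,I_m)\otimes N(0,2)$. Define $\phi(y)\in L^2(\nu;\mathcal H)$ as the function $(z,o)\mapsto\kappa((z,y,o),\cdot)$. This feature map does not depend on $(\Gamma,j)$. We can therefore fix a system for which both (14) and Lemma 3 hold.

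Since $|\rho|\le1$, the stationary law of $(z,o)$ has density at most three relative to $\nu$. For $h\in\mathcal H$, its average $\bar h(y)$ over these two blocks thus has the form $\langle\xi,\phi(y)\rangle$, with $|\xi|\le3\|h\|_{\mathcal H}$.

Suppose that $\|h\|_{\mathcal H}\le e^{c'n}$ and $\|h-\mathcal Kf_\star\|_{L^2(\Pi)}<1/10$, with $c'$ sufficiently small. The stationary law of $y$ is within $e^{-cm}$ of the law of $Y$ in total variation, and $|\bar h|\le e^{c'n}$. Independence of the blocks and Jensen's inequality give

$$\|\bar h(Y)-e^{-1/2}\sin\rho(Y)\|_2\le\tfrac1{10}+o(1).$$

In particular, $\|\bar h(Y)\|_2\le1$, and Lemma 3 yields $\mathbb E[\psi\bar h(Y)]=o(1)$.

On the other hand, $\|\psi\|_2=1$ and $\psi$ converges in law to a standard Gaussian $w$. Hence

$$\mathbb E[\psi\sin(\operatorname{clip}\psi)]\to\mathbb E[\cos w\;\mathbf 1_{|w|<1}]>\tfrac12 .$$

Together with (14), this gives

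$$\mathbb E[\psi\bar h(Y)]\ge0.48\,e^{-1/2}-\tfrac1{10}-o(1)>\tfrac1{10}$$

for large $n$, a contradiction. ∎
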